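# Undecidability of Probability Thresholds for Hybrid Systems with Two Incommensurable Periods

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a sharp limit to the verification of probabilistic hybrid automata by clock-translation, as proposed by Assouramou and Desharnais. For any two positive reals with irrational ratio, we prove that it is undecidable whether the maximal probability of reaching a mode exceeds $1/2$ in a probabilistic timed automaton with two clocks, rational probabilities, and these reals as its only non-zero constants. With one clock, or with commensurable constants, the problem is decidable. Undecidability follows for solvable automata with two variables, flows $\dot x=-x$, $\dot y=-y$ and constants $1,2,3$. It is also undecidable, whatever the phases, whether a finite Markov monitor driven by two periodic signals with incommensurable periods is ever in alarm with probability above $1/2$. These results concern exact thresholds, not approximation.

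## 1 Introduction

A probabilistic hybrid system combines variables that follow differential equations with random changes of mode. A basic example is a pair of thermostats watched by an unreliable monitor. Each thermostat repeats its heating cycle, and the monitor makes a random move whenever a radiator comes on. To verify such a system, one tries to reduce it to a class for which algorithms exist, such as probabilistic timed automata with integer constants [3].

Assouramou and Desharnais [1] adapted two reductions of Henzinger et al. [2] to probabilistic hybrid automata (PHAs). Clock-translation replaces every solvable variable by a clock and gives a bisimilar automaton. Linear phase-portrait approximation gives an over-approximation, which can be refined by splitting modes. From the first reduction, they conclude that solvable PHAs can be model-checked. However, the translation produces constants such as $\ln 2$ and $\ln 3$, which the algorithm of [3] does not cover. Some restriction is needed, because Miller [4] proved reachability undecidable for timed automata with an irrational constant. His proof uses three clocks, which the discrete control operates as counters (see also [5]). This does not settle the case of two variables, nor that of variables that run their cycles undisturbed.

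In this paper, we show that two undisturbed cycles are enough as soon as their periods are incommensurable. We build one finite monitor, which works for all such periods, and encode the halting problem in its initial distribution. Two safety questions turn out to be undecidable. The first is whether the probability of alarm exceeds $1/2$ at some time, for any fixed phases of the cycles. The second is whether the maximal probability of reaching a failure mode exceeds $1/2$. There the starting time of one cycle is non deterministic, and failure requires the two cycles to end simultaneously. As a consequence, we determine for every number of clocks and every finite set of constants whether the threshold problem for maximal reachability is decidable.

A side contribution is the tool behind these results. For every $n$, we give two affine maps of an integer lattice with the following property. When they are applied in the order dictated by any Sturmian word, the resulting walk covers all of $\mathbb Z^n$ under one of finitely many fixed projections. Two periodic signals can thus enumerate all candidate solutions of a Diophantine equation.

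## 2 Solvable automata and periodic signals

In this section, we recall the models and the facts on words that we need.

### 2.1 Probabilistic hybrid automata

We use the following part of the model of [1]. A PHA has finitely many modes and real variables, and one initial state. Each mode has a flow equation and an invariant, and time may pass as long as the invariant holds. A discrete transition has a source mode, a precondition and a finite distribution with rational probabilities. An outcome of the distribution gives the next mode and either resets each variable to a constant or leaves it unchanged. Invariants and preconditions are conjunctions of comparisons of a variable with a constant. In a *probabilistic timed automaton* (PTA), all variables are clocks: they have derivative $1$, start at $0$ and are reset only to $0$.

A *scheduler* selects the next delay or discrete transition as a function of the past. For a PHA $H$ with a distinguished mode $\mathit{FAIL}$, let $P_{\max}(H)$ be the supremum over schedulers of the probability of reaching $\mathit{FAIL}$. The *threshold problem* asks whether $P_{\max}(H)$ is greater than a given rational number. For PTAs with integer constants, it is decidable by the region construction [3]. Our lower bounds remain valid if schedulers must let time diverge.

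Suppose that a variable obeys the same equation $\dot x=f(x)$ in all modes, occurs in no other flow, and has a unique, strictly monotone trajectory from each of its initial and reset values. Such a variable is *solvable* in the sense of [1]. Clock-translation replaces it by the time $t_x$ elapsed since its last reset.

### 2.2 Signal words and monitors

Let $T_a,T_b>0$ be *incommensurable*, that is, $T_a/T_b\notin\mathbb Q$. Given *phases* $\varphi_a\in(0,T_a]$ and $\varphi_b\in(0,T_b]$, signal $a$ occurs at the times $\varphi_a+iT_a$ and signal $b$ at the times $\varphi_b+iT_b$, for $i\geq0$. The two signals coincide at most once, and in that case we put $a$ first.

**Definition 1.** The *signal word* is the infinite word that lists the signals in chronological order. It is *characteristic* if $\varphi_a=T_a$ and $\varphi_b=T_b$. An infinite word is *Sturmian* if there is a characteristic word in which all its prefixes occur.

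This agrees with the usual definition of Sturmian words [9, Chapter 2].

**Example 1.** The thermostat of [1, 2] follows $\dot x=-x+5$ when on and $\dot x=-x$ when off. We leave out its breakdown mode. If it switches at temperatures $1$ and $3$, its period is $\ln2+\ln3=\ln6$. A second thermostat that switches at $1$ and $2$ has period $\ln\frac43+\ln2=\ln\frac83$. These periods are incommensurable, since $6^i\neq(8/3)^j$ for $i,j\ge1$. Start both thermostats in mode on, at any admissible temperatures. The instants at which they switch on then define a signal word.

**Definition 2.** A *monitor* consists of a finite set $S$ of states, two rational stochastic matrices $M_a,M_b$ indexed by $S$, and a set $B\subseteq S$ of *alarm* states. For a distribution $\mu$ on $S$ and a word $w=x_1\cdots x_n$, we write
$$\mathrm{val}(\mu,w):=(\mu M_{x_1}\cdots M_{x_n})(B).$$
The *probability of alarm at time $t$* is $\mathrm{val}(\mu,w)$, where $w$ lists the signals that occur up to time $t$ included.

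The next facts are classical [9]. We include their short proofs.

**Lemma 1.** *Every signal word is Sturmian. Moreover, for every characteristic word $c$ there are integers $d_k\geq1$ such that the words given by*
$$\{w_{-1},w_0\}=\{a,b\},\qquad w_{k+1}=w_k^{\,d_{k+1}}w_{k-1}\quad(k\geq0)$$
*have the following properties.*

1. *For each $k\geq0$, the word $c$ has a factorization into blocks $w_k$ and $w_{k+1}$, said to be of level $k$, whose first block is $w_{k+1}$. It is obtained from the factorization of level $k+1$ by expanding each block $w_{k+2}$ according to the recurrence.*
2. *If $k_1>\dots>k_r\geq0$ and consecutive indices differ by at least $2$, then $w_{k_1}\cdots w_{k_r}$ is a prefix of $w_{k_1+1}$.*

**Proof.** A finite prefix of a signal word is unchanged when $\varphi_a,\varphi_b$ are decreased by small amounts $\eta_a>\eta_b>0$. It is therefore produced by a non-empty open set of phases. Seen from time $t\geq0$, the characteristic word with the same periods has phases $(-t\bmod T_a,\,-t\bmod T_b)$. These pairs are dense by Kronecker's theorem, so the prefix occurs in the characteristic word.

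For (1), assume by symmetry that $T_a<T_b$ and let $d_1=\lfloor T_b/T_a\rfloor$. The number of $a$'s before the $j$-th $b$ of $c$ is
$$\lfloor jT_b/T_a\rfloor=jd_1+\lfloor j(T_b-d_1T_a)/T_a\rfloor .$$
Hence $c$ is the image, under $a\mapsto w_0=a$ and $b\mapsto w_1=a^{d_1}b$, of the characteristic word with periods $T_a$ and $T_b-d_1T_a$. That word starts with $b$, which now has the shorter period. Repeating this step, with the roles of the letters exchanged each time, gives (1).

For (2), note that $w_k$ is a prefix of $w_{k+1}$ for $k\geq0$. This settles $r=1$, and shows that $w_kw_{k-1}$ is a prefix of $w_{k+1}$ for $k\ge1$. If $r\ge2$, then by induction $w_{k_2}\cdots w_{k_r}$ is a prefix of $w_{k_2+1}$, hence of $w_{k_1-1}$. The claim follows. $\Box$

We write $\widetilde w$ for the reversal of a word $w$, and $c[i,j)$ for the factor of $c$ from position $i$ included to position $j$ excluded.

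## 3 Analysis of systems with two periods

We first build a lattice walk driven by the signals. We then encode a polynomial function of its position in a monitor, and finally place the monitor in a PTA.

### 3.1 Two affine maps

Let $m\geq2$ be a power of two and let $\zeta=\exp(\mathrm i\pi/m)$, whose minimal polynomial is $X^m+1$. We write the quaternions as $\mathbb H=\mathbb C\oplus\mathbb C\mathbf j$, where $\mathbf j^2=-1$ and $\mathbf jz=\bar z\mathbf j$ for $z\in\mathbb C$. Their absolute value $|\cdot|$ is multiplicative.

The subring $\Lambda:=\mathbb Z[\zeta]\oplus\mathbb Z[\zeta]\mathbf j$ has the basis $1,\zeta,\dots,\zeta^{m-1},\mathbf j,\zeta\mathbf j,\dots,\zeta^{m-1}\mathbf j$. We use it to identify $\Lambda$ with $\mathbb Z^{2m}$, and write $\|\alpha\|$ for the Euclidean norm of the coordinate vector of $\alpha$. The basis elements and their opposites form a non-commutative group $Q$, generated by $\zeta$ and $\mathbf j$. Multiplication by an element of $Q$ permutes the coordinates up to sign, so it preserves $\|\cdot\|$.

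For $p\in Q$ and $\alpha\in\Lambda$, let $[p,\alpha]$ be the map $z\mapsto zp+\alpha$. We call $p$ its *linear part*. Maps act on the right and are composed from left to right, so that
$$[p,\alpha][q,\beta]=[pq,\alpha q+\beta],\qquad [q,\beta]^{-1}[1,\alpha][q,\beta]=[1,\alpha q].\tag{1}$$
Put $\|[p,\alpha]\|:=\|\alpha\|$. Then $\|\gamma\gamma'\|\le\|\gamma\|+\|\gamma'\|$.

**Definition 3.** Let $\Gamma$ be the group generated by
$$g_0:=[\zeta,0],\qquad h_0:=[\mathbf j,1].$$
Let $\rho,\rho':\{a,b\}^*\to\Gamma$ be the morphisms with $\rho(a)=g_0$, $\rho(b)=h_0$, $\rho'(a)=g_0^{-1}$ and $\rho'(b)=h_0^{-1}$. The *position* after a word $w$ is $\xi(w):=0\cdot\rho(w)\in\Lambda$.

Note that $\rho(\widetilde w)=\rho'(w)^{-1}$, and that every element of $Q$ is the linear part of an element of $\Gamma$. For $0\le k<m$, let
$$\omega_k:=(1+\mathbf j)\zeta^k=\zeta^k+\zeta^{-k}\mathbf j .$$
Since $g_0^mh_0^2=[1,1+\mathbf j]$, equation (1) shows that $[1,\omega_kq]\in\Gamma$ for all $k$ and all $q\in Q$.

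Let $\mathcal O$ be the smallest set of pairs that contains $(g_0,h_0)$ and $(g_0^{-1},h_0^{-1})$ and is closed under the two moves
$$(g,h)\mapsto(h,g),\qquad (g,h)\mapsto(g,gh).$$
Every pair in $\mathcal O$ generates $\Gamma$. By the recurrence of Lemma 1, $(\rho(w_k),\rho(w_{k+1}))$ belongs to $\mathcal O$ for every characteristic word and every $k$, and the same holds for $\rho'$. The next lemma is the reason why one construction serves for all periods.

**Lemma 2.** *The set $\mathcal O$ is finite.*

**Proof.** Let $(g,h)\in\mathcal O$ have linear parts $p,q$, and put $\kappa:=g^{-1}h^{-1}gh$. As $p$ and $q$ generate $Q$, they do not commute. Hence none of $g,h,\kappa$ has linear part $1$, and these maps have unique fixed points $o_g,o_h,o$ in $\mathbb H$. We claim that $o_g$ and $o_h$ are at the same distance from $o$.

Let $u=o_g-o$ and $v=o_h-o$. In coordinates centred at $o$, the maps $g^{-1}$ and $h^{-1}$ are
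$$z\mapsto zp^{-1}+u(1-p^{-1})\qquad\text{and}\qquad z\mapsto zq^{-1}+v(1-q^{-1}).$$
The equality $o\cdot\kappa=o$ says that $o\cdot g^{-1}h^{-1}=o\cdot h^{-1}g^{-1}$, that is,
$$u(1-p^{-1})q^{-1}+v(1-q^{-1})=v(1-q^{-1})p^{-1}+u(1-p^{-1}).$$
This rearranges to
$$u(1-p^{-1})(1-q^{-1})=v(1-q^{-1})(1-p^{-1}).$$
Taking absolute values gives $|u|=|v|$, as claimed.

The first move replaces $\kappa$ by $\kappa^{-1}$ and the second preserves $\kappa$, so both preserve $o$. Both keep $g$ in the pair, so both preserve the common distance. Thus the fixed points of all members of pairs in $\mathcal O$ lie on two spheres, one for each starting pair. A member $g=[p,\alpha]$ satisfies $\alpha=o_g(1-p)$. Therefore $|\alpha|$ is bounded over $\mathcal O$.

It remains to bound the coordinates of $\alpha$. For odd $l$, the automorphism $\zeta\mapsto\zeta^l$ of $\mathbb Z[\zeta]$ commutes with complex conjugation. It extends to a ring automorphism $\sigma_l$ of $\Lambda$ that fixes $\mathbf j$ and permutes $Q$. The map $[p,\alpha]\mapsto[\sigma_l(p),\sigma_l(\alpha)]$ respects products. The argument above therefore applies to the image of $\mathcal O$, and shows that $|\sigma_l(\alpha)|$ is bounded too.

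Write $\alpha=\sum_k\alpha_k\zeta^k+\sum_k\alpha'_k\zeta^k\mathbf j$. We have bounded $\sum_k\alpha_k\zeta^{lk}$ and $\sum_k\alpha_k'\zeta^{lk}$ for $l=1,3,\dots,2m-1$. The Vandermonde matrix $(\zeta^{lk})_{l,k}$ is invertible, so the integers $\alpha_k,\alpha'_k$ are bounded. $\Box$

If $(g,h)\in\mathcal O$, then $(g,g^nh)\in\mathcal O$ for all $n\ge0$. Hence $g$, and likewise $h$, has finite order. This has two consequences.

- For each $(g,h)\in\mathcal O$, every element of $\Gamma$ is a non-empty product of factors $g$ and $h$, without inverses.
- There is a constant $K$ such that $\|g^n\|\le K$ for every member $g$ of a pair in $\mathcal O$ and every $n$.

**Example 2.** For $m=2$ and the Fibonacci word, in which $w_0=a$ and all $d_k$ equal $1$, one finds $\rho(w_{11})=h_0$ and $\rho(w_{12})=g_0$. The sequence $\rho(w_k)$ is thus periodic, although $\Gamma$ is infinite.

### 3.2 The walk driven by a Sturmian word

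We first show that every element of $\Gamma$ can be spelled within a bounded number of levels.

**Lemma 3.** *For every finite $E\subseteq\Gamma$ there is an integer $\ell$ with the following property. For every characteristic word, every $k\geq0$ and every $\gamma\in E$, there is a non-empty word $w$ such that $\rho(w)=\gamma$ and $ww_k$ is a prefix of $w_{k+\ell}$. The same holds for $\rho'$.*

**Proof.** Choose $N$ such that, for each $(g,h)\in\mathcal O$, each $\gamma\in E$ is a product of between $1$ and $N$ factors from $\{g,h\}$. Among the indices $i=k+3,k+6,\dots,k+3N|\mathcal O|$, there are $N$ indices $i_1>\dots>i_N$ at which $(\rho(w_i),\rho(w_{i+1}))$ takes the same value $(g,h)$.

Write $\gamma=\gamma_1\cdots\gamma_r$ with $1\le r\le N$ and $\gamma_n\in\{g,h\}$. Put $k_n=i_n$ if $\gamma_n=g$, and $k_n=i_n+1$ otherwise. Then $w:=w_{k_1}\cdots w_{k_r}$ satisfies $\rho(w)=\gamma$. The indices $k_1>\dots>k_r>k$ have gaps of at least $2$, so $ww_k$ is a prefix of $w_{k_1+1}$ by Lemma 1. We can take $\ell=3N|\mathcal O|+2$. The proof for $\rho'$ is identical. $\Box$

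We now pass to arbitrary phases. Call $\alpha\in\Lambda$ a *return vector* of an infinite word $s$ if, for every prefix $u$ of $s$, there is a non-empty word $r$ such that $ru$ is a prefix of $s$ and $\rho(r)=[1,\alpha]$. Let $D:=\{0,\omega_0,\dots,\omega_{m-1}\}$.

**Lemma 4.** *There is a finite set $\Delta\subseteq\Lambda\times Q$ such that, for every Sturmian word $s$, there is $(\alpha,q)\in\Delta$ for which all the vectors $\alpha+\omega q$, $\omega\in D$, are return vectors of $s$.*

**Proof.** For each $p\in Q$, fix $f_p\in\Gamma$ with linear part $p$. Let $\ell$ be given by Lemma 3 for $E=\{f_p[1,\omega]\mid p\in Q,\ \omega\in D\}$, and let
$$\Delta:=\{(\alpha,q)\in\Lambda\times Q\mid \|\alpha\|\le 2K(\ell+2)+\max_p\|f_p\|\}.$$
It suffices to find a suitable pair of $\Delta$ for each prefix $u$ of $s$ separately. Indeed, $\Delta$ is finite, and a pair that suits $u$ suits all shorter prefixes.

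Let $c$ be a characteristic word in which all prefixes of $s$ occur. Choose $k\geq2$ with $|w_{k-2}|\geq|u|$ and put $k'=k+2+\ell$. Let $i$ be a position of $c$ at which the prefix of $s$ of length $2|w_{k'+1}|$ occurs.

Let $i_0$ be the start of the block of level $k$ that contains position $i$, and let $v=c[i_0,i)$. The following block begins with $w_{k-2}$. So $vu$ is a prefix of $w_kw_{k-2}$ or of $w_{k+1}w_{k-2}$. By Lemma 1,
$$vu\ \text{ is a prefix of }\ w_{k+2}.\tag{2}$$

Let $i_1\geq i_0$ be the first position at which a block of level $k'$ starts. Then $i_1-i_0<|w_{k'+1}|$, and $w_{k'}$ occurs at $i_1$. From the start of a block of level $n$, one reaches the first start of a block of level $n+1$ by reading either nothing or a word $w_{n+1}^{\,d}w_n$ with $d\ge0$. The image of such a word under $\rho$ has norm at most $2K$. Going up from level $k$ to level $k'$, we find that $\delta:=\rho(c[i_0,i_1))$ satisfies $\|\delta\|\le2K(\ell+2)$.

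Choose $p$ such that $\delta f_p$ is a translation $[1,\beta]$, and let $q$ be the linear part of $\rho(v)$. Then $(\beta q,q)\in\Delta$. We show that this pair suits $u$.

Let $\omega\in D$. Lemma 3 gives a non-empty $w$ such that $\rho(w)=f_p[1,\omega]$ and $ww_{k+2}$ is a prefix of $w_{k'}$. By (2), the word $wvu$ occurs at $i_1$. Hence $u$ occurs at $i':=i_1+|w|+|v|>i$, and
$$i'+|u|\le i_1+|w_{k'}|<i+2|w_{k'+1}|.$$
So $r:=c[i,i')$ is non-empty and $ru$ is a prefix of $s$. Finally, $vr=c[i_0,i_1)\,wv$, and (1) gives
$$\rho(r)=\rho(v)^{-1}\,[1,\beta+\omega]\,\rho(v)=[1,\beta q+\omega q].\qquad\Box$$

**Theorem 1.** *There is a finite non-empty set $\Psi$ of $\mathbb Z$-linear maps $\Lambda\to\mathbb Z^{m-1}$ with the following properties.*

1. *For every Sturmian word $s$, there is $\psi\in\Psi$ such that each point of $\mathbb Z^{m-1}$ equals $\psi(\xi(w))$ for infinitely many prefixes $w$ of $s$.*
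2. *For every characteristic word $c$ and every $\psi\in\Psi$, each point of $\mathbb Z^{m-1}$ equals $\psi(\xi(\widetilde w))$ for some $w$ such that $wb$ is a prefix of $c$.*

**Proof.** We define one map for each $(\alpha,q)\in\Delta$. Let $\Sigma:=\sum_{\omega\in D}(\alpha+\omega q)$. Let $\psi_1(z)\in\mathbb Z^m$ consist of the first $m$ coordinates of $zq^{-1}$, so that the vectors $\psi_1(\omega_kq)$ form the standard basis. Every vector of $\mathbb Z^m$ is a multiple of a member of some basis. Hence there is a surjective linear map $\psi_2:\mathbb Z^m\to\mathbb Z^{m-1}$ that vanishes on $\psi_1(\Sigma)$. Put $\psi:=\psi_2\circ\psi_1$. Then $\psi(\Sigma)=0$, and the vectors $\psi(\omega_kq)$ generate the group $\mathbb Z^{m-1}$. Let $\Psi$ be the set of these maps.

For (1), take the pair given by Lemma 4 and its map $\psi$. The vectors $\psi(\alpha+\omega q)$, $\omega\in D$, have sum zero, so the monoid they generate is a group. This group contains their differences $\psi(\omega_kq)$, and therefore equals $\mathbb Z^{m-1}$. Each point is thus of the form $\psi(\alpha_1+\dots+\alpha_n)$, where the $\alpha_i$ are return vectors. By adding the terms of $\Sigma$ repeatedly, we can make $n$ as large as we wish. Applying the definition of return vectors $n$ times, starting from the empty prefix, gives a prefix $w=r_n\cdots r_1$ of $s$ with $\rho(r_i)=[1,\alpha_i]$. Then $|w|\geq n$ and $\xi(w)=\alpha_1+\dots+\alpha_n$.

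For (2), recall that $\Gamma$ contains the translations $[1,\omega_kq]$. So each point is $\psi(\beta)$ for some $\gamma=[1,\beta]\in\Gamma$. The word $w_1$ contains both letters, so it has a prefix $vb$. Lemma 3 gives a word $u$ such that $uw_1$ is a prefix of $c$ and $\rho'(u)=\gamma^{-1}\rho'(v)^{-1}$. Let $w=uv$. Then $wb$ is a prefix of $c$ and $\rho(\widetilde w)=\rho'(w)^{-1}=\gamma$, whence $\xi(\widetilde w)=\beta$. $\Box$

### 3.3 The monitor

Let $U\subseteq\mathbb N$ be the halting set. By the Davis–Putnam–Robinson–Matiyasevich theorem [10], there is a polynomial $P$ with integer coefficients such that
$$e\in U\iff \exists\, \mathbf n\in\mathbb Z^{m-1}\ \ P(e,\mathbf n)=0 .$$
By adding unused unknowns, we may assume that $m\geq2$ is a power of two. Let $\Psi$ be given by Theorem 1. The monitor is built in three steps.

*Step 1: a polynomial test.* For $z\in\Lambda=\mathbb Z^{2m}$, let
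$$F(e,z):=1-2\prod_{\psi\in\Psi}P(e,\psi(z))^2 .$$
At integer points, $F=1$ if some $P(e,\psi(z))$ vanishes, and $F\le-1$ otherwise.

*Step 2: linearization.* Choose polynomials $F_1=F,F_2,\dots,F_N$, with $N$ odd, that span the space of rational polynomials in $(e,z)$ of degree at most $\deg F$. They need not be independent. Let $\Phi=(F_1,\dots,F_N)$. The maps $g_0,h_0$ are affine with integer coefficients, so substituting them for $z$ preserves this space. Hence there are rational matrices $A_a,A_b$, independent of $e$, such that
$$\Phi(e,\xi(wx))=\Phi(e,\xi(w))\,A_x\qquad(x\in\{a,b\}).$$

*Step 3: probabilities.* We use a variant of Turakainen's construction [11]. Fix a rational $\lambda>0$ such that all entries of $\lambda A_a$ and $\lambda A_b$ lie in $(-1,1)$. Let $\varepsilon_e:=1/(1+\max_i|F_i(e,0)|)$. Define
$$S:=\{1,\dots,N\}\times\{+1,-1\},\qquad B:=\{(1,+1)\}\cup\{(i,\pm1)\mid 2\le i\le (N+1)/2\},$$
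$$M_x\big((i,\sigma),(k,\tau)\big):=\frac{1+\sigma\tau\lambda A_x(i,k)}{2N},\qquad \mu_e(i,\sigma):=\frac{1+\sigma\varepsilon_eF_i(e,0)}{2N}.$$
The matrices $M_x$ are stochastic, and $\mu_e$ is a distribution computable from $e$. All their entries are positive rationals.

**Lemma 5.** *For every $e$ and every word $w$,*
$$\mathrm{val}(\mu_e,w)=\frac12+\frac{\varepsilon_e}{2N}\Big(\frac\lambda N\Big)^{|w|}F(e,\xi(w)).$$
*In particular, $\mathrm{val}(\mu_e,w)>1/2$ if $P(e,\psi(\xi(w)))=0$ for some $\psi\in\Psi$, and $\mathrm{val}(\mu_e,w)<1/2$ otherwise.*

**Proof.** Suppose that the current distribution gives probability $(1+\sigma\beta_i)/(2N)$ to $(i,\sigma)$, for some row vector $\beta$. After the letter $x$, the probability of $(k,\tau)$ is
$$\frac1{4N^2}\sum_{i,\sigma}(1+\sigma\beta_i)(1+\sigma\tau\lambda A_x(i,k))=\frac{1+\tau(\lambda/N)(\beta A_x)_k}{2N}.$$
By induction, the distribution after $w$ has this form with $\beta=\varepsilon_e(\lambda/N)^{|w|}\Phi(e,\xi(w))$. It gives $B$ the probability $\frac{1+\beta_1}{2N}+\frac{N-1}{2N}=\frac12+\frac{\beta_1}{2N}$. $\Box$

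**Theorem 2.** *Drive the monitor $(S,M_a,M_b,B)$, started in $\mu_e$, by two signals with any incommensurable periods and any phases. If $e\notin U$, the probability of alarm is below $1/2$ at all times. If $e\in U$, it is above $1/2$ during infinitely many intervals between consecutive signals. Hence, for each choice of incommensurable periods and of phases, it is undecidable, given the initial distribution, whether the probability of alarm ever exceeds $1/2$.*

**Proof.** If $e\notin U$, then $P(e,\cdot)$ has no integer zero and Lemma 5 applies to every word. If $e\in U$, let $\mathbf n$ be a zero. The signal word is Sturmian. By Theorem 1(1), there are $\psi\in\Psi$ and infinitely many prefixes $w$ with $\psi(\xi(w))=\mathbf n$. These prefixes have value above $1/2$ by Lemma 5. As the signals coincide at most once, all of them but at most one remain current for a positive duration. $\Box$

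**Example 3.** Theorem 2 applies to the two thermostats of Example 1, for any initial temperatures. The system has no non determinism, the temperatures never jump, and the monitor has no influence on the thermostats.

### 3.4 Reachability with two clocks

Reachability requires one more idea. A scheduler sees the state of the monitor, so it must not be allowed to choose when that state is inspected. We make it commit to this time before any random move, by letting it choose the phase of the second signal.

Let $T_a,T_b$ be incommensurable. The PTA $H_e(T_a,T_b)$ has clocks $t_x,t_y$ and modes $S\cup\{\mathit{START},\mathit{FAIL}\}$. It begins in $\mathit{START}$, whose invariant is $t_x\le T_a$. The modes of $S$ have invariant $t_x\le T_a\wedge t_y\le T_b$, and $\mathit{FAIL}$ has invariant *true*. The discrete transitions are the following.

| Action | Source | Precondition | Reset | Next mode |
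|---|---|---|---|---|
| *start* | $\mathit{START}$ | *true* | $t_y:=0$ | drawn from $\mu_e$ |
| $a$ | $v\in S$ | $t_x=T_a$ | $t_x:=0$ | drawn from $M_a(v,\cdot)$ |
| $b$ | $v\in S$ | $t_y=T_b$ | $t_y:=0$ | drawn from $M_b(v,\cdot)$ |
| *fail* | $v\in B$ | $t_x=T_a\wedge t_y=T_b$ | none | $\mathit{FAIL}$ |

**Theorem 3.** *For all incommensurable $T_a,T_b>0$, we have $P_{\max}(H_e(T_a,T_b))>1/2$ if and only if $e\in U$.*

**Proof.** Let $c$ be the characteristic word with these periods, and let $u_j$ be the prefix of $c$ that precedes its $j$-th letter $b$. We show that
$$P_{\max}(H_e(T_a,T_b))=\sup_{j\geq1}\mathrm{val}(\mu_e,\widetilde{u_j}).\tag{3}$$

A scheduler that reaches $\mathit{FAIL}$ with positive probability takes *start* at some time $\theta\in[0,T_a]$. This time is chosen before any random move. From then on, the invariants and preconditions force $a$ at the times $iT_a$ and $b$ at the times $\theta+jT_b$, for $i,j\geq1$. The precondition of *fail* can hold only at a time
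$$t^*=iT_a=\theta+jT_b,$$
and only before either clock is reset at that time. By incommensurability, there is at most one such time, and there is none if $\theta\in\{0,T_a\}$. Conversely, for each $j\geq1$, exactly one $\theta\in(0,T_a)$ produces a coincidence with this value of $j$.

Fix $j$ and this $\theta$. Measured backwards from $t^*$, the signals in the interval $(\theta,t^*)$ occur at the positive multiples of $T_a$ and of $T_b$ that are smaller than $jT_b$. They spell $u_j$. So the word read before $t^*$ is $\widetilde{u_j}$, and $\mathit{FAIL}$ can be reached only if this word leads to a mode of $B$. The probability of failure is therefore at most $\mathrm{val}(\mu_e,\widetilde{u_j})$. The scheduler that lets time diverge and takes *fail* whenever possible attains this value. This proves (3).

If $e\notin U$, every term of (3) is below $1/2$ by Lemma 5. If $e\in U$, apply Theorem 1(2) to a zero of $P(e,\cdot)$. The word it provides is one of the $u_j$, and the corresponding term exceeds $1/2$ by Lemma 5. $\Box$

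**Corollary 1.** *Fix $k\geq1$ and a finite set $C$ of positive reals. The threshold problem for PTAs with $k$ clocks and constants in $C\cup\{0\}$ is decidable if and only if $k=1$ or all ratios of elements of $C$ are rational.*

**Proof.** If $k\geq2$ and some ratio is irrational, Theorem 3 gives undecidability, any further clocks being unused. If all ratios are rational, a change of time unit makes the constants integers, and [3] applies.

Let $k=1$, and take an increasing piecewise linear bijection of $[0,\infty)$ that maps $C$ onto $\{1,\dots,|C|\}$. Applied to clock values, it preserves constraints, resets and the existence of a delay from one value to another. It thus preserves $P_{\max}$, and we are again in the integer case. $\Box$

The next corollary shows that no irrational number needs to appear in the input.

**Corollary 2.** *The threshold problem is undecidable for solvable PHAs with two variables, flows $\dot x=-x$ and $\dot y=-y$ in every mode, and constants $1,2,3$. Moreover, every sound effective procedure for certifying $P_{\max}\le1/2$ fails on infinitely many such PHAs that satisfy this bound.*

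**Proof.** In $H_e(\ln3,\ln2)$, substitute $x=3\exp(-t_x)$ and $y=2\exp(-t_y)$. The initial values become $3$ and $2$, and the resets become $x:=3$ and $y:=2$. The constraints in invariants become $x\geq1$ and $y\geq1$, and those in preconditions become $x=1$ and $y=1$. The resulting PHA is solvable, and its runs are those of $H_e(\ln3,\ln2)$ up to this change of variables. Since $\ln3/\ln2$ is irrational, Theorem 3 applies.

If a sound procedure certified all but finitely many of the instances with $e\notin U$, the complement of $U$ would be recursively enumerable, which it is not. $\Box$

The second statement covers, in particular, every effective strategy for splitting modes and soundly checking the resulting phase-portrait approximations.

**Remark.** Since $\mu_e$ has full support, the underlying non probabilistic automaton of $H_e$ is the same for all $e$. The instance is carried entirely by the numbers in one distribution, which is used once. On the other hand, the values in Lemma 5 tend to $1/2$ as the word grows. The reduction leaves no fixed gap around the threshold, so it does not rule out approximating $P_{\max}$.

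## 4 Conclusion

We proved that the threshold problem for PTAs with a fixed finite set of constants is decidable only with one clock or with commensurable constants. The clock-translation of [1] therefore cannot give a decision procedure for all solvable PHAs with two variables, even when both follow the cooling law of the thermostat.

Let us compare this with the closest results. Miller's proof [4] needs no probabilities, but it uses a third clock and lets the simulated machine control the resets. We use two clocks that are reset periodically, and one reduction works for every irrational ratio. Sproston [6] obtains undecidability with three clocks by letting probabilities depend on clock values, whereas ours are constant. With integer constants, probabilistic reachability for two clocks is EXPTIME-complete [7]. A recent paper [8] proves undecidability for two clocks and two integer parameters in discrete time. There the problem is to find values of the parameters, while our constants are fixed in advance.

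Threshold problems for probabilistic finite automata are undecidable when the input ranges over all words [12]. Bell, Halava and Hirvensalo [13] extended this to bounded languages through Diophantine equations, and Section 3.3 follows the same plan. The new point is that the prefixes of any single Sturmian word suffice. This contrasts with non probabilistic finite automata, since a characteristic word with computable ratio has a decidable monadic second-order theory (see [17]).

Section 3.1 draws on known ideas. The invariance of the commutator under the moves is classical and goes back to Nielsen. Bou-Rabee and Hooper [14] use affine deformations of finite representations to obtain infinite quotients of the free group in which primitive elements have finite order. Our choice of quaternions was suggested by the square-tiled surface of Herrlich and Schmithüsen [15], whose group is $Q$ for $m=2$. Return vectors are a pointwise form of Schmidt's essential values [18], and Berthé et al. [16] study Sturmian words read in finite groups. What the reduction needs beyond these works is Theorem 1, which holds in arbitrarily high dimension and uniformly in the periods and phases.

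Future work includes deciding whether $P_{\max}$ can be approximated for all PTAs with two clocks and two computable constants, and finding the smallest monitor for which Theorem 2 holds.

## References

1. J. Assouramou and J. Desharnais. Analysis of non-linear probabilistic hybrid systems. *QAPL 2011*, EPTCS 57, 2011.
2. T. A. Henzinger, P.-H. Ho and H. Wong-Toi. Algorithmic analysis of nonlinear hybrid systems. *IEEE Trans. Automatic Control* 43, 1998.
3. M. Kwiatkowska, G. Norman, R. Segala and J. Sproston. Automatic verification of real-time systems with discrete probability distributions. *Theoret. Comput. Sci.* 282, 2002.
4. J. S. Miller. Decidability and complexity results for timed automata and semi-linear hybrid automata. *HSCC 2000*.
5. É. André. What's decidable about parametric timed automata? *STTT* 21, 2019.
6. J. Sproston. Probabilistic timed automata with clock-dependent probabilities. arXiv:1707.04507.
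7. M. Jurdziński, F. Laroussinie and J. Sproston. Model checking probabilistic timed automata with one or two clocks. arXiv:0809.0060.
8. *Discrete-time reachability in parametric timed automata is undecidable with two clocks and two parameters.* arXiv:2612.39773, 2026.
9. M. Lothaire. *Algebraic Combinatorics on Words*. Cambridge University Press, 2002.
10. Yu. Matiyasevich. *Hilbert's Tenth Problem*. MIT Press, 1993.
11. P. Turakainen. Generalized automata and stochastic languages. *Proc. Amer. Math. Soc.* 21, 1969.
12. A. Paz. *Introduction to Probabilistic Automata*. Academic Press, 1971.
13. P. C. Bell, V. Halava and M. Hirvensalo. Decision problems for probabilistic finite automata on bounded languages. *Fund. Inform.* 123, 2013.
14. K. Bou-Rabee and W. P. Hooper. The extrinsic primitive torsion problem. arXiv:1708.02093.
15. F. Herrlich and G. Schmithüsen. An extraordinary origami curve. *Math. Nachr.* 281, 2008.
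16. V. Berthé, H. Goulet-Ouellet, C.-F. Nyberg-Brodda, D. Perrin and K. Petersen. Density of group languages in shift spaces. arXiv:2403.17892.
17. V. Berthé, T. Karimov, J. Ouaknine, M. Vahanwala and J. Worrell. The monadic theory of toric words. arXiv:2311.04895.
18. K. Schmidt. *Cocycles on Ergodic Transformation Groups*. Macmillan India, 1977.
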